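\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}
\title{\textbf{Exact Procurement Policies for a Deteriorating Commodity\\ with Jump-Diffusion Prices and Analytic Data}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.} We consider the model of Chiarolla, Ferrari and Stabile, in which a firm buys a deteriorating commodity at an exponential L\'evy price in order to serve a random demand at an exponential time. They computed the optimal policy for zero deterioration, linear holding costs and exponential demand. We compute it for every positive deterioration rate, provided the log-price has a Brownian component, the demand distribution function is analytic, and the marginal holding cost is positive and analytic. Jumps may have both signs and infinite activity. The base inventory is the inverse of a \textsl{reservation price}, given by a power series whose coefficients are found one at a time from Wiener--Hopf factors. The series converges on an explicit interval, and its Lindel\"of sum is the reservation price at every inventory level at which the firm may buy. Without negative jumps the coefficients obey an elementary scalar recursion. For small inventories this recursion remains valid without a Brownian component, if the price can decrease. For continuous demand distributions, general convex costs and prices that can increase, we also give a necessary and sufficient condition for an optimal policy to exist.

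\smallskip
\noindent\textbf{MSC2020 subject classification}: 93E20, 60G51, 60G40, 90B05.

\section{Introduction}

A firm that buys a commodity in the spot market must weigh the cost of storing it against the risk of paying more later. Berling and Mart\'inez-de-Alb\'eniz (2011) study this trade-off for Poisson demand. Guo, Kaminsky, Tomecek, and Yuen (2011) treat a single demand at a random time as a singular control problem, with a geometric Brownian price.

Chiarolla, Ferrari, and Stabile (2015), henceforth CFS, consider a version of the latter model without resale, but with exponential L\'evy prices, convex holding costs and a deterioration rate $\eps\ge0$. Under a bound on the salvage value they prove that an optimal policy exists (their Theorem 4.1). They also show that tracking an implicitly defined \textsl{base inventory} process is optimal, if it is admissible (Theorem 5.4). They compute this process when $\eps=0$, holding costs are linear and demand is exponential (Proposition 6.1).

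The essential restriction in that computation is $\eps=0$. Without deterioration the purchase of each unit is a time-homogeneous stopping problem in one dimension, to which the Wiener--Hopf factorization applies. Ferrari and Salminen (2016) obtain in this way a scalar equation for the boundary of an irreversible investment problem with general profits and no depreciation (see also Boyarchenko, 2004). For power profits, depreciation can be absorbed by scaling (Riedel \& Su, 2011). The procurement model has no such scaling, and for $\eps>0$ its stopping problems have curved, time-dependent boundaries. Boundaries of this kind are usually described by nonlinear integral equations (e.g., Chiarolla \& Ferrari, 2014; Peskir \& Shiryaev, 2006). Their smoothness is studied by Friedman (1976) for the Stefan problem, by Bayraktar and Xing (2009) for American options with jumps, and by De Angelis and Lamberton (2024) for diffusions. These works do not give the boundary in explicit form, and we know of no exact solution of the procurement model with deterioration.

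In this paper we give such a solution. We first show that the firm buys when the spot price reaches a deterministic \textsl{reservation price} $p(y)$, where $y$ is its inventory. The admissibility proviso of CFS turns out to hold under their assumptions. Moreover, unless the price is nonincreasing, their bound on the salvage value can be replaced by a moment condition that is necessary and sufficient for existence (Theorem \ref{thm:exist}).

Our main result, Theorem \ref{thm:main}, computes $p$. It requires a Brownian component in the log-price, an analytic demand distribution function and a positive analytic marginal holding cost. It gives a recursion for the Taylor coefficients of $p$, a lower bound on the radius of convergence, and a summation formula valid at every inventory level at which the firm may buy. If the price has no negative jumps, the recursion says that
\[
\text{the coefficient of $y^n$ in}\quad \frac{h(y)\,p(y)^{\theta_n+1}}{\theta_n+1}-\frac{k(y)\,p(y)^{\theta_n}}{\theta_n}\quad\text{vanishes for every } n\ge0 .
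\]
Here $h$ is the net marginal revenue, $k$ is the marginal holding cost, and $\theta_n$ is the point at which the Laplace exponent of minus the log-price equals $\beta+n\eps$, with $\beta$ the effective discount rate (Theorem \ref{thm:oneside}). Near $y=0$ this also holds without a Brownian component, provided the price can decrease. An example shows that it may then fail for larger $y$. In all remaining cases we obtain $p$ only as a uniform limit of these exact solutions.

Several tools are borrowed. The unit-by-unit decomposition is classical (Baldursson \& Karatzas, 1997; Guo \& Tomecek, 2008). The ratio defining $p$ is a Gittins index, and its backward equation is of the type studied by Bank and F\"ollmer (2003) and Bank and El Karoui (2004). Like De Angelis and Lamberton (2024), we straighten a Lipschitz boundary by Girsanov's theorem. We continue the series by the parameter trick of Angenent (1990). The use of power series and Laplace transforms for moving boundaries goes back to Evans, Isaacson, and MacDonald (1950).

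Section \ref{sec:model} recalls the model, and Section \ref{sec:stop} reduces it to optimal stopping. Section \ref{sec:exist} deals with existence, and Section \ref{sec:char} characterizes the reservation price. The explicit results are in Section \ref{sec:explicit}, and Section \ref{sec:concl} concludes.

\section{Problem Formulation}\label{sec:model}

On a complete probability space $(\Omega,\mathcal G,\Q)$ let $X$ be a L\'evy process with $X_0=0$ and Gaussian coefficient $\sigma\ge0$. Let $\{\mathcal F_t\}$ be its augmented filtration. The spot price is $P_t=e^{X_t}$. A demand $D\ge0$ arrives at time $\Theta$, and profits are discounted at rate $r>0$. The following is assumed throughout.

\begin{assumption}\label{ass:basic}\hfill
\begin{enumerate}
\item $\E[P_t]=e^{\delta t}$ for some $\delta<r+\lambda$, and $\Theta$ is exponential with rate $\lambda>0$.
\item $X$, $\Theta$ and $D$ are independent, $\E[D]<\infty$, and the distribution function $F_D$ is continuous.
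\item The holding cost $c:\mathbb R_+\to\mathbb R_+$ is convex, strictly increasing and $C^1$, with $c(0)=0$.
\end{enumerate}
\end{assumption}

Cumulative purchases form a nondecreasing, left-continuous, adapted process $\nu$ with $\nu_0=0$. With initial stock $y\ge0$ and deterioration rate $\eps\ge0$, the inventory is
\[
Y_t=e^{-\eps t}(y+\overline\nu_t),\qquad \overline\nu_t:=\int_{[0,t)}e^{\eps s}d\nu_s .
\]
Set $\beta:=r+\lambda+\eps$. A policy is \textsl{admissible} if $\E\int_0^\infty e^{-\beta t}P_t\overline\nu_t\,dt<\infty$. Its return is
\[
\cJ(y,\nu):=\E\Big[e^{-r\Theta}P_\Theta G(Y_\Theta,D)-\int_0^\Theta e^{-rt}c(Y_t)\,dt-\int_{[0,\Theta)}e^{-rt}P_t\,d\nu_t\Big],
\]
where $G(y,D):=\alpha\min\{y,D\}-\alpha_p(D-y)^++\alpha_s(y-D)^+$ with $\alpha\ge1$, $\alpha_p\ge0$ and $0<\alpha_s\le1$. The firm's value $V(y)$ is the supremum of $\cJ(y,\nu)$ over admissible policies. Unlike CFS, we do not require $\beta-\delta>\lambda\alpha_s$.

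\section{An Equivalent Family of Optimal Stopping Problems}\label{sec:stop}

Put $K:=\alpha+\alpha_p-\alpha_s\ge0$ and
\[
h(y):=\lambda\big[\alpha_s+K(1-F_D(y))\big]-(\beta-\delta),\qquad k(y):=c'(y),\qquad \bar y:=\inf\{y\ge0:h(y)\le0\},
\]
so that $\bar y\in[0,\infty]$. The function $h$ is bounded and nonincreasing, and $k$ is nondecreasing and positive on $(0,\infty)$. For any inventory level $y$ we write $y_t:=ye^{-\eps t}$. The gain from buying the unit with label $v>0$ at a stopping time $T\in[0,\infty]$ is
\[
\Lambda(v,T):=\E\int_T^\infty e^{-\beta t}\big(P_th(v_t)-k(v_t)\big)dt .
\]
Every policy can be written as
\begin{equation}\label{layers}
\overline\nu_t=\int_y^\infty\one_{\{T_v<t\}}\,dv
\end{equation}
with stopping times $T_v$ nondecreasing in $v$; for instance, $T_v=\inf\{t:y+\overline\nu_t>v\}$.

\begin{lemma}\label{lem:layers}
$\cJ(y,0)$ is finite. If $\nu$ is admissible and satisfies \eqref{layers}, then
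\[
\cJ(y,\nu)=\cJ(y,0)+\int_y^\infty\Lambda(v,T_v)\,dv<\infty .
\]
\end{lemma}
\begin{proof}
We have $\E[G(y,D)]=-\alpha_p\E[D]+\int_0^y[\alpha_s+K(1-F_D(v))]dv$, and the first claim follows from $\delta<r+\lambda$. Since $e^{-\delta t}P_t$ is a martingale, optional projection gives (cf.\ Lemma 3.8 of CFS)
\[
\E\int_{[0,\infty)}e^{-\beta t}P_t\,d\overline\nu_t=(\beta-\delta)\,\E\int_0^\infty e^{-\beta t}P_t\overline\nu_t\,dt .
\]
Integrating out $\Theta$ and $D$, we get
\[
\cJ(y,\nu)-\cJ(y,0)=\E\int_0^\infty e^{-\beta t}\int_y^{y+\overline\nu_t}\big(P_th(v_t)-k(v_t)\big)dv\,dt .
\]
The term with $h$ is absolutely integrable by admissibility, and $k\ge0$. Hence the integrals may be interchanged.
\end{proof}

Maximizing $\Lambda(y,\cdot)$ is equivalent to the case $x=1$ of
\begin{equation}\label{u}
u(x,y):=\sup_\tau\E\int_0^\tau e^{-\beta t}\big(k(y_t)-xP_th(y_t)\big)dt,\qquad x\ge0,\ y>0 .
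\end{equation}
We define the \textsl{reservation price} by $p(y):=\infty$ for $y\ge\bar y$ and by
\begin{equation}\label{p}
p(y):=\sup_{\tau:\ \Q(\tau>0)>0}\ \frac{\E\int_0^\tau e^{-\beta t}k(y_t)\,dt}{\E\int_0^\tau e^{-\beta t}P_th(y_t)\,dt},\qquad 0\le y<\bar y .
\end{equation}
As in CFS, let $\kappa:=\E\int_0^\infty\beta e^{-\beta t}\inf_{s\le t}(P_t/P_s)\,dt\in(0,1]$.

\begin{lemma}\label{lem:p}
The map $p:[0,\infty)\to[0,\infty]$ is continuous and nondecreasing, and
\begin{equation}\label{bounds}
\frac{k(y)}{h(y)}\le p(y)\le\frac{k(y)}{\kappa h(y)},\qquad 0\le y<\bar y .
\end{equation}
\end{lemma}
\begin{proof}
Split the integral defining $\kappa$ at $\tau$. The strong Markov property gives $\kappa\le\beta\E\int_0^\tau e^{-\beta t}P_tdt+\kappa\E[e^{-\beta\tau}]$, that is,
\[
\kappa\,\E\int_0^\tau e^{-\beta t}dt\le\E\int_0^\tau e^{-\beta t}P_t\,dt .
\]
Each ratio in \eqref{p} is therefore a constant in $(0,1/\kappa]$, times an average of $k(y_t)$, divided by an average of $h(y_t)$. The constant and the averaging measures do not depend on $y$. This proves monotonicity and the upper bound. It also shows that the ratios are equicontinuous on compact subsets of $[0,\bar y)$, so $p$ is continuous there. Deterministic times $\tau\downarrow0$ give the lower bound, which implies $p(\bar y-)=\infty$ if $0<\bar y<\infty$.
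\end{proof}

\begin{proposition}\label{prop:stop}
The smallest optimal stopping time in \eqref{u} is
\[
\tau(x,y):=\inf\{t\ge0:xP_t\ge p(y_t)\}.
\]
If $T$ is any optimal time and $t\ge0$, then $T\le t$ a.s.\ on $\{xP_t>p(y_t)\}$.
\end{proposition}
\begin{proof}
The function $u$ is continuous, being the supremum of a locally equicontinuous family. The reward process in \eqref{u} is continuous on $[0,\infty]$ and dominated by an integrable variable. Hence the first time at which it meets its Snell envelope, namely $\inf\{t:u(xP_t,y_t)=0\}$, is the smallest optimal time (El Karoui, 1981; Peskir \& Shiryaev, 2006, Section 2). Now $u(x,y)=0$ if and only if $x\ge p(y)$. For $y<\bar y$ this is the definition of $p$, while for $y\ge\bar y$ a small deterministic $\tau$ shows that $u(x,y)>0$.

Suppose that $A:=\{T>t,\ xP_t>p(y_t)\}$ has positive probability. Then $y_t<\bar y$, and
\[
\E\Big[\one_A\int_t^Te^{-\beta s}\big(k(y_s)-xP_sh(y_s)\big)ds\Big]<\E\Big[\one_A\int_t^Te^{-\beta s}\Big(k(y_s)-p(y_t)\frac{P_s}{P_t}h(y_s)\Big)ds\Big]\le0,
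\]
by the Markov property and $u(p(y_t),y_t)=0$. Stopping at $t$ on $A$ would thus improve on $T$.
\end{proof}

\section{Existence of an Optimal Procurement Policy}\label{sec:exist}

With $\sup\emptyset=0$, define the base inventory and the myopic inventory at price $x$ by
\[
\ell(x):=\sup\{y>0:p(y)\le x\},\qquad \ell_0(x):=\sup\{y>0:k(y)\le xh(y)\}.
\]
The second of these is read directly from the data. The candidate policy is
\begin{equation}\label{policy}
\overline\nu^*_t:=\sup_{0\le s<t}\big(e^{\eps s}\ell(P_s)-y\big)^+,\qquad\overline\nu_0^*:=0 .
\end{equation}

\begin{theorem}\label{thm:exist}
Fix $y\ge0$.
\begin{enumerate}
\item[(i)] If $\nu^*$ is admissible, it is optimal. It is admissible whenever $\bar y<\infty$, and in particular whenever $\beta-\delta>\lambda\alpha_s$.
\item[(ii)] Suppose that $X$ does not have nonincreasing paths. Then an optimal policy exists if and only if $\nu^*$ is admissible, and this holds if and only if
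\begin{equation}\label{moment}
\E\big[e^{-r\Theta}P_\Theta\,\ell_0(P_\Theta)\big]<\infty .
\end{equation}
\item[(iii)] If $\sigma>0$, no policy other than $\nu^*$ is optimal.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) By Lemma \ref{lem:p}, for $v>0$ we have $\ell(x)\ge v$ if and only if $p(v)\le x$. Hence $\overline\nu^*$ has the form \eqref{layers} with $T_v=\tau(1,v)$, and this time maximizes $\Lambda(v,\cdot)$. Apply Lemma \ref{lem:layers} to arbitrary policies and to the admissible policies $\overline\nu^*\wedge n$. Since $\Lambda(v,\tau(1,v))\ge0$, we get
\begin{equation}\label{V}
V(y)=\cJ(y,0)+\int_y^\infty\Lambda(v,\tau(1,v))\,dv ,
\end{equation}
and $\nu^*$ attains this value if it is admissible. If $\bar y<\infty$, then $\overline\nu_t^*\le\bar ye^{\eps t}$, and admissibility follows from $\delta<r+\lambda$. Finally, $h(\infty)=\lambda\alpha_s-(\beta-\delta)$.

(ii) For $x,v>0$ let
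\[
i(x,v):=\E\int_0^\infty e^{-\beta t}P_t\one_{\{xP_t\ge p(v_t)\}}dt,\qquad j(x,v):=\E\int_{\tau(x,v)}^\infty e^{-\beta t}P_t\,dt .
\]
Then $i\le j\le1/(\beta-\delta)$, and
\[
I(x):=\int_0^\infty i(x,v)\,dv=\lambda^{-1}\E\big[e^{-r\Theta}P_\Theta\,\ell(xP_\Theta)\big].
\]
Let $x'>0$. If $t>\tau:=\tau(x,v)$ and $P_t/P_\tau\ge x/x'$, then $x'P_t\ge p(v_\tau)\ge p(v_t)$. By the strong Markov property,
\[
i(x',v)\ge j(x,v)\,(\beta-\delta)\,\E\int_0^\infty e^{-\beta t}P_t\one_{\{P_t\ge x/x'\}}dt .
\]
The last expectation is positive by the hypothesis on $X$. So $I(x)$ is finite for all $x$ or for none. It is finite exactly when $\int_y^\infty j(1,v)dv<\infty$, that is, when $\nu^*$ is admissible. By \eqref{bounds} we have $\ell(x)\le\ell_0(x)\le\ell(x/\kappa)$, so this is equivalent to \eqref{moment}.

Now let $\nu$ be optimal. By Lemma \ref{lem:layers} and \eqref{V}, its times $T_v$ maximize $\Lambda(v,\cdot)$ for a.e.\ $v>y$. For these $v$, Proposition \ref{prop:stop} gives $i(1/2,v)\le\E\int_{T_v}^\infty e^{-\beta t}P_tdt$. Since $\nu$ is admissible, $I(1/2)<\infty$.

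(iii) Let $\nu$ be optimal. By Proposition \ref{prop:stop} and right-continuity, for a.e.\ $v>y$,
\[
\tau(1,v)\le T_v\le\inf\{t:P_t>p(v_t)\}\quad\text{a.s.}
\]
The two bounds coincide, because $t\mapsto p(v_t)$ is nonincreasing and $0$ is regular for $(0,\infty)$ when $\sigma>0$. Hence $\nu=\nu^*$ by \eqref{layers}.
\end{proof}

Condition \eqref{moment} says that the myopic inventory has a finite expected discounted market value at the demand time. Part (iii) covers linear holding costs, which the uniqueness statement of CFS excludes.

\section{Characterization of the Reservation Price}\label{sec:char}

It remains to find $p$, and we assume from now on that $\bar y>0$.

\begin{remark}\label{rem:data}
The monotonicity of $h$ and $k$ plays no further role. Let $\beta>\max\{0,\delta\}$, and let $h,k$ be any continuous functions on an interval $[0,\bar y)$, with $h>0$, and with $k>0$ on $(0,\bar y)$. The proofs of Lemma \ref{lem:p} and Proposition \ref{prop:stop} still apply for $y<\bar y$, with two changes: $p$ need not be monotone, and the upper bound becomes $\max_{[0,y]}k/(\kappa\min_{[0,y]}h)$. The results below on $p$ hold for such data.
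\end{remark}

\subsection{A Backward Equation}

\begin{proposition}\label{prop:back}
Let $0<y<\bar y$ and $m_t:=\inf_{s\le t}p(y_s)/P_s$. Then
\begin{equation}\label{urep}
u(x,y)=\E\int_0^\infty e^{-\beta t}\big[k(y_t)-h(y_t)P_t\,(x\wedge m_t)\big]dt .
\end{equation}
For each $y_0<\bar y$, $p$ is the only positive continuous solution on $(0,y_0]$ of
\begin{equation}\label{back}
\E\int_0^\infty e^{-\beta t}\Big[k(y_t)-h(y_t)\inf_{s\le t}\Big(p(y_s)\frac{P_t}{P_s}\Big)\Big]dt=0 .
\end{equation}
\end{proposition}
\begin{proof}
The function $u(\cdot,y)$ is convex. By Proposition \ref{prop:stop}, a subgradient at $x$ is
\begin{equation}\label{subgrad}
-\E\int_0^{\tau(x,y)}e^{-\beta t}P_th(y_t)\,dt .
\end{equation}
We have $\tau(x,y)\ge t$ if $x<m_t$, and $\tau(x,y)\le t$ if $x>m_t$. Integrating \eqref{subgrad} in $x$, starting from $u(0,y)=\int_0^\infty e^{-\beta t}k(y_t)dt$, gives \eqref{urep}. The choice $x=p(y)$ gives \eqref{back}.

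Let $\hat p$ be another solution and $\tau$ a stopping time. In the equation for $\hat p$, restrict the infimum to $s=0$ when $t\le\tau$, and to $s\in[\tau,t]$ when $t>\tau$. This can only lower the integrand. The part after $\tau$ then has zero expectation, by the strong Markov property and the equation at $y_\tau$. Hence
\[
\E\int_0^\tau e^{-\beta t}\big[k(y_t)-\hat p(y)P_th(y_t)\big]dt\le0,
\]
and so $\hat p\ge p$. As both functions solve \eqref{back}, the corresponding infima agree $dt\otimes\Q$-a.e. Letting $t\downarrow0$ gives $\hat p(y)=p(y)$.
\end{proof}

For $\eps=0$ equation \eqref{back} reads $p=k/(\kappa h)$. This contains Proposition 6.1 of CFS, and it is the counterpart in this model of Theorem 3.3 of Ferrari and Salminen (2016). Uniqueness also yields stability.

\begin{proposition}\label{prop:stable}
Let $y_0<\bar y$, and let $h^j,k^j$ be positive continuous functions converging to $h,k$ uniformly on $[0,y_0]$. Let $X^j_t:=X_t+\sigma_jB'_t-\sigma_j^2t/2$, where $B'$ is an independent Brownian motion and $\sigma_j\to0$. Then the corresponding reservation prices $p^j$ converge to $p$ uniformly on $[0,y_0]$.
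\end{proposition}
\begin{proof}
The constant $\delta$ is unchanged, and $\kappa^j\to\kappa$ by bounded convergence. By the proof of Lemma \ref{lem:p}, the $p^j$ are uniformly bounded and equicontinuous. Let $\hat p\ge k/h$ be the uniform limit of a subsequence. Along it, the variables $m^j_t$ are uniformly bounded and converge a.s.\ to $\inf_{s\le t}\hat p(y_s)/P_s$. Also $\E\int_0^\infty e^{-\beta t}|P^j_t-P_t|dt\to0$. Thus $\hat p$ solves \eqref{back}, and $\hat p=p$.
\end{proof}

\subsection{An Equation for the Elasticity}

\begin{assumption}\label{ass:analytic}
$\eps>0$, and $h,k$ are positive on $[0,\bar y)$ and extend holomorphically to a complex neighbourhood of this interval.
\end{assumption}

In the procurement model this means that $F_D$ and $c'$ are analytic on $[0,\bar y)$ and $c'(0)>0$. Exponential, phase-type, Lomax and truncated normal demands qualify. For the case $c'(0)=0$ see Remark \ref{rem:power}.

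In the rest of this section $\sigma>0$, and $\sigma B$ denotes the Brownian part of $X$. We need estimates on passage times that do not depend on the jumps or on the distance to the boundary. Let $L^\infty:=L^\infty(\mathbb R_+;\mathbb C)$, with norm $\|\cdot\|$. For $q,z>0$, real $g\in L^\infty$ and $\varphi\in L^\infty$, set
\begin{gather*}
X^g_t:=X_t+\int_0^tg(s)\,ds,\qquad \tau^g_z:=\inf\{t:X^g_t>z\},\\
N_z(g;\varphi):=\E\int_0^{\tau_z^g}e^{-qt}\varphi(t)\,dt,\qquad M_z(g;\varphi):=\frac{N_z(g;\varphi)}{N_z(g;1)} .
\end{gather*}
Since $0$ is regular for $(0,\infty)$ for the process $X_t-\|g\|t$, we may replace ``$>$'' by ``$\ge$'' in $\tau_z^g$ a.s. Together with quasi-left-continuity, this shows that $z\mapsto\tau_z^g$ is a.s.\ continuous at each fixed $z$. For a process $\xi$ and for $\chi\in L^\infty$ write
\[
\langle\xi\rangle_g:=\frac{\E\int_0^{\tau^g_z}e^{-qt}\xi_t\,dt}{N_z(g;1)},\qquad \cE_t(\chi):=\exp\Big(\frac1\sigma\int_0^t\chi\,dB-\frac1{2\sigma^2}\int_0^t\chi^2ds\Big).
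\]
The probability measure $M_z(g;\cdot)$ has a density proportional to $e^{-qt}\Q(\tau_z^g>t)$. It is therefore stochastically smaller than the exponential law with rate $q$. Its density is nonincreasing, hence at most $1/t$.

\begin{lemma}\label{lem:girsanov}
Let $\mathcal U:=\{g\in L^\infty:\|\operatorname{Im}g\|<\sigma\sqrt q/4\}$.
\begin{enumerate}
\item[(i)] $N_z(\cdot;\varphi)$ and $M_z(\cdot;\varphi)$ extend holomorphically to $\mathcal U$, where $|N_z|\le2\|\varphi\|/q$ and $|M_z|\le2\|\varphi\|$. For real $g$ and $\|\chi\|<\sigma\sqrt q/4$,
\begin{equation}\label{girs}
N_z(g+\chi;\varphi)=N_z(g;1)\,\langle\varphi\,\cE(\chi)\rangle_g,\qquad\big\langle|\cE(\chi)-1|^2\big\rangle_g^{1/2}\le\tfrac13 .
\end{equation}
\item[(ii)] At a real $g$, the derivative of $M_z(\cdot;\varphi)$ in the direction $\chi\in L^\infty$ has modulus at most $\|\varphi\|\,M_z(g;|\chi|^2)^{1/2}/(\sigma\sqrt q)$.
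\item[(iii)] For each $R>0$ there is a function $\omega$ with $\omega(0+)=0$ such that $M_z(g;\one_{[0,s]})\le\omega(s)$ for all $s,z>0$ and all real $g$ with $\|g\|\le R$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $Z=\int\xi\,dB$ be a complex martingale, square integrable at finite times, and let $\tau$ be a stopping time. By It\^o's isometry,
\begin{equation}\label{poincare}
\E\int_0^\tau e^{-qt}|Z_t|^2dt\le\int_0^\infty e^{-qt}\,\E|Z_{t\wedge\tau}|^2dt=\frac1q\,\E\int_0^\tau e^{-qt}|\xi_t|^2dt .
\end{equation}

(i) Take $Z=\cE(\chi)-1$, $\xi=\chi\cE(\chi)/\sigma$ and $\tau=\tau_z^g\wedge n$. The norms in $L^2(\one_{\{t<\tau\}}e^{-qt}dt\,d\Q)$ are finite and satisfy $\|\cE-1\|_2\le\frac14\|\cE\|_2$. Hence $\|\cE-1\|_2\le\frac13\|1\|_2$, and letting $n\to\infty$ gives the inequality in \eqref{girs}.

For fixed $t$, the function $f_t(g):=\E[\cE_t(g);\tau_z^0>t]$ is entire on $L^\infty$. By Girsanov's theorem, for real $g$ and $\chi$,
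\[
f_t(g)=\Q(\tau_z^g>t),\qquad f_t(g+\chi)=\E[\cE_t(\chi);\tau^g_z>t].
\]
The second identity extends to complex $\chi$ by analyticity. Define $N_z(g;\varphi):=\int_0^\infty e^{-qt}\varphi(t)f_t(g)dt$ on $\mathcal U$; this gives the identity in \eqref{girs}. Splitting $g$ into its real and imaginary parts, we find
\[
\int_0^\infty e^{-qt}|f_t(g)|\,dt\le\tfrac43N_z(\operatorname{Re}g;1),\qquad|N_z(g;1)|\ge\tfrac23N_z(\operatorname{Re}g;1).
\]
The stated bounds follow. Holomorphy follows too, as $N_z$ is a bounded pointwise limit of integrals over finite intervals.

(ii) Let $Z=\sigma^{-1}\int\chi\,dB$. By \eqref{poincare}, $\cE(\zeta\chi)=1+\zeta Z+O(|\zeta|^2)$ in the $L^2$ norm of $\langle\cdot\rangle_g$. So the derivative equals $\langle(\varphi-\langle\varphi\rangle_g)Z\rangle_g$. Now use the Cauchy--Schwarz inequality and \eqref{poincare}.

(iii) Let $\mathbf e$ be an independent exponential time with rate $q$. Let $S:=\sup_{t\le\mathbf e}X_t$, and let $\mathbf g\le\mathbf e$ be the time of this supremum. By the Wiener--Hopf factorization (Bertoin, 1996, Theorem VI.5), $\mathbf e-\mathbf g$ is independent of $S$. It is a.s.\ positive, because $S-X_{\mathbf e}$ has the law of $-\inf_{t\le\mathbf e}X_t$, which is a.s.\ positive. Hence
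\[
M_z(0;\one_{[0,s]})=\Q(\mathbf e\le s\mid S\le z)\le\Q(\mathbf e-\mathbf g\le s)\to0\qquad(s\downarrow0).
\]
For real $g,\chi$ with $\|\chi\|<\sigma\sqrt q/4$, \eqref{girs} gives $M_z(g+\chi;\one_{[0,s]})\le2M_z(g;\one_{[0,s]})^{1/2}$. Every real $g$ with $\|g\|\le R$ is reached from $0$ in a bounded number of such steps.
\end{proof}

Fix a free ultrafilter on $\mathbb N$, and let $M(g;\varphi)$ be the limit of $M_{1/j}(g;\varphi)$ along it. By Montel's theorem on complex lines, $M$ is holomorphic in $g\in\mathcal U$, and the directional derivatives converge as well. Thus $M$ is linear in $\varphi$, is bounded by $2\|\varphi\|$, and satisfies (ii) and (iii).

From now on $N_z,M_z,M$ refer to $X$ and $q=\beta$. We write $\widetilde N_z,\widetilde M_z,\widetilde M$ for the same objects with $q=\beta-\delta$ and with $X$ replaced by its Esscher transform, whose density process is $e^{-\delta t}P_t$. This is a L\'evy process with the same $\sigma$, and
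\[
\E\int_0^{\tau_z^g}e^{-\beta t}P_t\varphi(t)\,dt=\widetilde N_z(g;\varphi).
\]
For a function $\phi$ of the inventory level, let $\phi[y]$ denote the map $t\mapsto\phi(y_t)$, and let $\phi^\sharp(y):=y\phi'(y)$. Define
\[
\cT(\phi)(y):=\frac{M(\eps\phi[y];k^\sharp[y])}{M(\eps\phi[y];k[y])}-\frac{\widetilde M(\eps\phi[y];h^\sharp[y])}{\widetilde M(\eps\phi[y];h[y])} .
\]

\begin{lemma}\label{lem:elastic}
Let Assumption \ref{ass:analytic} hold and $\sigma>0$. Then $p\in C^1(0,\bar y)$. Its elasticity $a:=p^\sharp/p$, with $a(0):=0$, is continuous on $[0,\bar y)$ and satisfies
\[
a=\cT(a),\qquad|a(y)|\le\max_{[0,y]}|k^\sharp/k|+\max_{[0,y]}|h^\sharp/h| .
\]
\end{lemma}
\begin{proof}
Let $b_\tau(y)$ be the logarithm of the ratio in \eqref{p}. On compact subsets of $[0,\bar y)$, both $b_\tau'$ and $b_\tau''$ are bounded uniformly in $\tau$. So $b:=\log p=\sup_\tau b_\tau$ is locally Lipschitz. Then $a(y)=yb'(y)$ is defined a.e., and
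\begin{equation}\label{drift}
b(y)-b(y_t)=\int_0^tg(s)\,ds,\qquad g:=\eps a[y].
\end{equation}
Therefore $\tau:=\tau(p(y)e^{-z},y)$ equals $\tau_z^g$ a.s. This time is optimal and $u\ge0$, so $b_\tau(y)\ge b(y)-z$. For small $\eta$ of either sign, it follows that
\[
b(y+\eta)\ge b_\tau(y+\eta)\ge b(y)-z+\eta\,b_\tau'(y)-C\eta^2,
\]
with $C$ independent of $z$. If $b$ is differentiable at $y$, this forces $b'_\tau(y)\to b'(y)$ as $z\downarrow0$. On the other hand,
\[
yb_\tau'(y)=\frac{M_z(g;k^\sharp[y])}{M_z(g;k[y])}-\frac{\widetilde M_z(g;h^\sharp[y])}{\widetilde M_z(g;h[y])} .
\]
Hence $a=\cT(a)$ a.e. The two ratios are averages of $k^\sharp/k$ and $h^\sharp/h$. This gives the stated bound for $\cT(a)$, and with it the continuity of $\cT(a)$ at $0$.

For real $g$ in a bounded set and $0<s<T$, Lemma \ref{lem:girsanov}(iii) and the remarks preceding that lemma give
\[
M(g;|\chi|^2)\le\big(\omega(s)+e^{-\beta T}\big)\|\chi\|^2+\frac1s\int_s^T|\chi(t)|^2dt ,
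\]
and similarly for $\widetilde M$. Integrate Lemma \ref{lem:girsanov}(ii) along segments. We see that $M(g;\varphi)$ and $\widetilde M(g;\varphi)$ are continuous in $g$ for convergence in $L^2_{\rm loc}$ within bounded real sets, uniformly in $\|\varphi\|\le1$. Changing $y>0$ translates $a[y]$ in time, so $y\mapsto a[y]$ is continuous in $L^2_{\rm loc}$. Thus $\cT(a)$ is continuous. Consequently $b\in C^1(0,\bar y)$, and $a=\cT(a)$ everywhere.
\end{proof}

Let $q_*:=\min\{\beta,\beta-\delta\}$. Call $\rho\in(0,\bar y)$ a \textsl{good radius} if $h$ and $k$ are holomorphic and have no zeros in a neighbourhood of the disc $\{|y|\le\rho\}$, and
\begin{equation}\label{good}
15\,\eps A(\rho)\le\min\{q_*,\sigma\sqrt{q_*}\},\qquad A(\rho):=\max_{|y|\le\rho}\Big|\frac{k^\sharp}{k}\Big|+\max_{|y|\le\rho}\Big|\frac{h^\sharp}{h}\Big| .
\end{equation}
Since $A(0+)=0$, all small radii are good, whatever the value of $\eps$.

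\begin{proposition}\label{prop:holo}
Let Assumption \ref{ass:analytic} hold and $\sigma>0$.
\begin{enumerate}
\item[(i)] If $\rho$ is good, then $a$ and $p$ extend holomorphically to $\{|y|<\rho\}$, where $|a|\le\frac72A(\rho)$ and $|p|\le p(0)e^{4A(\rho)}$.
\item[(ii)] This extension of $p$ continues analytically along $[0,\bar y)$, and the continuation equals $p$.
\end{enumerate}
\end{proposition}
\begin{proof}
We use the fact that a locally bounded map into a space of continuous functions is holomorphic if all its point evaluations are.

(i) Write $A=A(\rho)$. Let $E$ be either the disc algebra on $\{|y|\le\rho\}$ or $C([0,\rho];\mathbb C)$. Let $\mathcal B$ be the open ball of $E$ with centre $0$ and radius $\sigma\sqrt{q_*}/(4\eps)\ge15A/4$. Take $\phi\in\mathcal B$, and put $\xi_t:=k(y_t)/k(y)$ and $\cE:=\cE(\eps\phi[y])$. Then $|\xi_t-1|\le e^{\eps At}-1$. With $x:=\eps A/q_*\le1/15$, comparison with the exponential law gives
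\[
\langle|\xi-1|^2\rangle_0\le\frac{2x^2}{(1-x)(1-2x)}\le\frac1{36}.
\]
Together with \eqref{girs}, this yields $\langle|\xi\cE-1|\rangle_0\le\frac1{18}+\frac16+\frac13=\frac59$. Hence, for every $z$, we have $|M_z(\eps\phi[y];k[y])|\ge|k(y)|/3$ and
\[
\Big|\frac{M_z(\eps\phi[y];k^\sharp[y])}{M_z(\eps\phi[y];k[y])}\Big|=\frac{|\langle(k^\sharp/k)[y]\,\xi\cE\rangle_0|}{|\langle\xi\cE\rangle_0|}\le\frac72\max_{|v|\le\rho}\Big|\frac{k^\sharp(v)}{k(v)}\Big| .
\]
The same holds for $h$ and $\widetilde M_z$. The map $y\mapsto\phi[y]\in L^\infty$ is continuous, and in the case of the disc algebra it is holomorphic in the open disc. So $\cT$ maps $\mathcal B$ holomorphically into the closed ball of $E$ of radius $7A/2$.

A holomorphic map that sends a bounded domain of a complex Banach space strictly inside itself has exactly one fixed point (Earle \& Hamilton, 1970). In $C([0,\rho];\mathbb C)$ that fixed point is $a$, by Lemma \ref{lem:elastic}. The fixed point in the disc algebra restricts to a fixed point on $[0,\rho]$, so it extends $a$. Since $a(0)=0$, the formula $p(y)=p(0)\exp\int_0^ya(v)\,dv/v$ extends $p$. The bound on $p$ follows from Schwarz's lemma.

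(ii) Fix $y_0<\bar y$ and let $E=C([0,y_0];\mathbb C)$. For complex $\mu$ near $1$, let $\cT_\mu$ be the operator $\cT$ built from $h(\mu\,\cdot)$ and $k(\mu\,\cdot)$. The map $(\phi,\mu)\mapsto\cT_\mu(\phi)\in E$ is holomorphic near $(a,1)$. Indeed, its denominators are bounded below at $(a,1)$, uniformly in $y$, and they remain so nearby by Cauchy's estimates.

Let $L$ be the derivative of $\cT$ at $a$. Since $\|k^\sharp[y]\|$ and $\|h^\sharp[y]\|$ are $O(y)$, Lemma \ref{lem:girsanov}(ii) gives
\[
|L\chi(y)|\le Cy\Big(M\big(\eps a[y];|\chi[y]|^2\big)^{1/2}+\widetilde M\big(\eps a[y];|\chi[y]|^2\big)^{1/2}\Big).
\]
Suppose that $|\chi(v)|\le e^{nv}$ on $[0,y_0]$. Split the time axis at $s$ and use Lemma \ref{lem:girsanov}(iii) to get
\[
e^{-ny}|L\chi(y)|\le2Cy\Big(\sqrt{\omega(s)}+e^{-ny(1-e^{-\eps s})}\Big)\le2C\Big(y_0\sqrt{\omega(s)}+\frac1{n(1-e^{-\eps s})}\Big).
\]
Choose $s$ small and then $n$ large. Then $L$ has norm at most $1/2$ for the equivalent norm $\max_ye^{-ny}|\chi(y)|$, so $\mathrm{Id}-L$ is invertible.

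By the holomorphic implicit function theorem, $\cT_\mu$ has a unique fixed point $a_\mu$ near $a$, and $a_\mu$ is holomorphic in $\mu$. For real $\mu$ near $1$, the function $a(\mu\,\cdot)$ is close to $a$, and it is fixed by $\cT_\mu$ by Lemma \ref{lem:elastic}. Hence $a(\mu y)=a_\mu(y)$ is analytic in $\mu$. So $a$ and $p$ are analytic on $(0,y_0]$, and (i) covers the origin.
\end{proof}

\section{Explicit Results: A Deteriorating Commodity}\label{sec:explicit}

We write $[y^n]\phi$ for the coefficient of $y^n$ in a power series $\phi$, and we put
\[
h_n:=[y^n]h,\qquad k_n:=[y^n]k,\qquad q_n:=\beta+n\eps .
\]

\subsection{The Optimal Procurement Policy}

Let $\mathbf e_n$ be an exponential time with rate $q_n$, independent of $X$. The Wiener--Hopf factors at rate $q_n$ are the laws of the independent variables
\[
S_n:=\sup_{t\le\mathbf e_n}X_t,\qquad J_n:=S_n-X_{\mathbf e_n}.
\]
For $n=0,1,2,\dots$ we seek numbers $p_n,a_n$, with $a_0=0$, and functions $w_n$ on $(0,\infty)$ such that
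\begin{gather}
np_n=\sum_{j=1}^na_jp_{n-j},\qquad F_n(z):=k_n-e^{-z}\sum_{j=0}^nh_{n-j}p_j-\eps\sum_{j=1}^na_jw'_{n-j}(z),\label{rec1}\\
\E[F_n(J_n)]=0,\qquad w_n(z)=\frac1{q_n}\E\big[F_n\big(J_n+(z-S_n)^+\big)\big].\label{rec2}
\end{gather}
At step $n$, the first equation in \eqref{rec2} is a single linear equation for $p_n$. The second then defines $w_n$.

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass:analytic} hold and $\sigma>0$. The recursion \eqref{rec1}--\eqref{rec2} has a unique solution, and $p_0=k_0/(\kappa h_0)$. For every good radius $\rho$ (cf.\ \eqref{good}),
\begin{equation}\label{series}
p(y)=\sum_{n\ge0}p_ny^n\quad\text{for }0\le y<\rho,\qquad|p_n|\le p_0e^{4A(\rho)}\rho^{-n}.
\end{equation}
For every $y\in[0,\bar y)$,
\begin{equation}\label{lindelof}
p(y)=p_0+\lim_{\eta\downarrow0}\sum_{n\ge1}n^{-\eta n}p_ny^n .
\end{equation}
If \eqref{moment} holds, and in particular if $\beta-\delta>\lambda\alpha_s$, then \eqref{policy} with this $p$ is the unique optimal procurement policy.
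\end{theorem}
\begin{proof}
Let $p_n$ and $a_n$ be the Taylor coefficients of $p$ and $a$ at $0$. Then \eqref{series} follows from Proposition \ref{prop:holo}(i) and Cauchy's estimates. Lindel\"of's theorem states that the summation method in \eqref{lindelof} sums a power series with positive radius to its analytic continuation, at every $y$ such that the series continues along the segment $[0,y]$ (Hardy, 1949, Sections 4.11 and 8.10). So \eqref{lindelof} follows from Proposition \ref{prop:holo}(ii). The last claim is Theorem \ref{thm:exist}. It remains to show that these coefficients solve the recursion, and that the solution is unique.

\textsl{Step 1: expansion of the stopping value.} Fix a good $\rho$. For $z\ge0$ and $0<y<\rho$, put $w(z,y):=u(p(y)e^{-z},y)$ and $g:=\eps a[y]$. Then $w(0,y)=0$. For $z>0$ the optimal time is $\tau_z^g$, by \eqref{drift}. It is a.s.\ continuous at each $z$, so the subgradient \eqref{subgrad} is a derivative. Hence
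\[
w_z(z,y)=p(y)e^{-z}\widetilde N_z(g;h[y]),\qquad w(z,y)=N_z(g;k[y])-w_z(z,y).
\]
For complex $|y|<\rho$ we have $\|g\|\le\frac72\eps A(\rho)<\sigma\sqrt{q_*}/4$. By Lemma \ref{lem:girsanov}(i), both expressions are holomorphic in $|y|<\rho$ and bounded uniformly in $(z,y)$. They are continuous in $z>0$ for real $y$, hence jointly continuous by Vitali's theorem. Therefore
\[
w(z,y)=\sum_{n\ge0}w_n(z)y^n,\qquad w_z(z,y)=\sum_{n\ge0}w_n'(z)y^n,
\]
where $w_n\in C^1(0,\infty)$, $w_n(0+)=w_n(0)=0$ and $|w_n|+|w_n'|\le C\rho^{-n}$. Moreover $w_0'\ge0$.

\textsl{Step 2: removal of the drift.} Let
\[
U^{z,g}_t:=\max\Big\{z,\sup_{s\le t}X^g_s\Big\}-X^g_t,\qquad f(z,y):=k(y)-h(y)p(y)e^{-z}.
\]
By \eqref{drift}, $P_t\,(p(y)e^{-z}\wedge m_t)=p(y_t)\exp(-U_t^{z,g})$. So \eqref{urep} reads $w(z,y)=\E\int_0^\infty e^{-\beta t}f(U_t^{z,g},y_t)dt$. The pair $(U_t^{z,g},y_t)$ is a Markov process, and thus
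\[
w(z,y)=\E\Big[\int_0^se^{-\beta t}f(U_t^{z,g},y_t)\,dt+e^{-\beta s}w(U_s^{z,g},y_s)\Big].
\]
Let $\Pi_s\phi(z,y):=e^{-\beta s}\E[\phi(U_s^{z,0},y_s)]$ be the discounted semigroup without the drift $g$. We always have $|U_s^{z,g}-U_s^{z,0}|\le2s\|g\|$. If $z>0$, then a.s.\ $U_s^{z,g}-U_s^{z,0}=-\int_0^sg$ for all small $s$. Consequently $(w-\Pi_sw)/s$ is uniformly bounded, and for $z>0$ it converges as $s\downarrow0$ to
\[
F(z,y):=f(z,y)-\eps a(y)w_z(z,y).
\]
Also $U_t^{z,0}>0$ a.s.\ for each $t>0$. We may therefore let $s\downarrow0$ in the identity
\[
\int_0^\infty\Pi_t\Big(\frac{w-\Pi_sw}s\Big)dt=\frac1s\int_0^s\Pi_tw\,dt .
\]
This gives
\begin{equation}\label{duhamel}
w(z,y)=\E\int_0^\infty e^{-\beta t}F(U_t^{z,0},y_t)\,dt,\qquad z\ge0 .
\end{equation}

\textsl{Step 3: comparison of coefficients.} The first relation in \eqref{rec1} is $p^\sharp=ap$, and the second says that $F_n=[y^n]F$. We have $e^{-\beta t}y_t^n=e^{-q_nt}y^n$ and $U^{z,0}_{\mathbf e_n}=J_n+(z-S_n)^+$. So the coefficient of $y^n$ in \eqref{duhamel} is the second equation in \eqref{rec2}. Setting $z=0$ gives the first.

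For $n=0$ the first equation in \eqref{rec2} is $k_0=h_0p_0\E[e^{-J_0}]=\kappa h_0p_0$. For $n\ge1$, $a_n$ equals $np_n/p_0$ plus terms of lower index. The coefficient of $p_n$ in $-\E[F_n(J_n)]$ is thus
\[
h_0\E[e^{-J_n}]+\frac{n\eps}{p_0}\E[w_0'(J_n)]>0 .
\]
Uniqueness follows by induction.
\end{proof}

Deterioration thus acts on the term of order $n$ by raising the discount rate from $\beta$ to $\beta+n\eps$. In the double exponential model of Kou and Wang (2003), the laws of $S_n$ and $J_n$ are mixtures of two exponential laws. Every $w_n$ is then an exponential polynomial, and all the integrals in \eqref{rec2} are elementary.

\begin{remark}\label{rem:power}
Suppose that $c'(y)=y^m\check k(y)$ with $m>0$ and $\check k$ positive and analytic, as for quadratic costs. By \eqref{p}, $p(y)=y^m\check p(y)$, where $\check p$ is the reservation price for the data $(h,\check k)$, the discount rate $\beta+m\eps$ and the log-price $X_t+m\eps t$. By Remark \ref{rem:data}, the formulas of this section apply to $\check p$.
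\end{remark}

\begin{remark}\label{rem:limit}
Let $\eps>0$ and assume only Assumption \ref{ass:basic}. In Proposition \ref{prop:stable} we may take positive polynomials $h^j,k^j$ and $\sigma_j>0$. On compact subsets of $[0,\bar y)$, the reservation price is then a uniform limit of functions given by \eqref{lindelof}.
\end{remark}

\subsection{Prices without Negative Jumps}

Suppose now that $X$ has no negative jumps and does not have nondecreasing paths. Then $\psi(\theta):=\log\E[e^{-\theta X_1}]$ is finite and convex on $[0,\infty)$, with $\psi(0)=0$ and $\psi(\infty)=\infty$. Let $\theta_n$ be the positive root of
\[
\psi(\theta_n)=\beta+n\eps .
\]
In this case the functions $w_n$ can be eliminated.

\begin{theorem}\label{thm:oneside}
Let Assumption \ref{ass:analytic} hold, and let $X$ be as above. Define
\begin{equation}\label{scalar}
p_0:=\frac{(\theta_0+1)k_0}{\theta_0h_0},\qquad p_n:=\frac{\theta_0+1}{h_0}\,[y^n]\bigg\{\Big(\frac{p_{<n}}{p_0}\Big)^{\theta_n}\Big(\frac k{\theta_n}-\frac{h\,p_{<n}}{\theta_n+1}\Big)\bigg\},\quad n\ge1,
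\end{equation}
where $p_{<n}(y):=\sum_{j<n}p_jy^j$.
\begin{enumerate}
\item[(i)] If $\sigma>0$, these are the coefficients in \eqref{series} and \eqref{lindelof}.
\item[(ii)] If $\sigma=0$, there is $\rho>0$ such that $\sum_np_ny^n$ converges to $p(y)$ for $0\le y<\rho$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) The variable $J_n$ is exponential with rate $\theta_n$, and
\begin{equation}\label{WH}
\E[e^{-\theta S_n}]=\frac{q_n(\theta_n-\theta)}{\theta_n(q_n-\psi(\theta))}
\end{equation}
(Bertoin, 1996, Section VII.1). Denote Laplace transforms in $z$ by a hat. Let $\Gamma$ be a signed measure on $[0,\infty)$ with $\hat\Gamma(\theta_n)=0$. By Fubini's theorem,
\begin{equation}\label{plus}
\Gamma^\circ(z):=\theta_n\int_{(z,\infty)}e^{-\theta_n(x-z)}\Gamma(dx)\quad\text{has transform}\quad\frac{\theta_n\hat\Gamma(\theta)}{\theta_n-\theta},
\end{equation}
wherever $\hat\Gamma$ converges absolutely.

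Take $\Gamma(dx)=F_n(x)dx$. By \eqref{rec2}, $\hat\Gamma(\theta_n)=0$ and $q_nw_n(z)=\E[\Gamma^\circ(z-S_n);S_n\le z]$. With \eqref{WH} this gives $(q_n-\psi(\theta))\hat w_n(\theta)=\hat F_n(\theta)$ for all $\theta>0$. The transform of $w_n'$ is $\theta\hat w_n$. So, as formal power series in $y$,
\begin{equation}\label{laplace}
\big(\beta-\psi(\theta)+\eps\mathcal D\big)\hat w=\frac k\theta-\frac{hp}{\theta+1},\qquad\mathcal D:=y\partial_y+\theta a(y).
\end{equation}
Multiply by $p^\theta$ and note that $p^\theta\mathcal D\hat w=y\partial_y(p^\theta\hat w)$. We obtain
\[
\big(q_n-\psi(\theta)\big)\,[y^n]\big(p^\theta\hat w\big)=[y^n]\Big(\frac{kp^\theta}\theta-\frac{hp^{\theta+1}}{\theta+1}\Big).
\]
The left-hand side vanishes at $\theta=\theta_n$. For $n=0$ this gives $p_0$. For $n\ge1$ the right-hand side is affine in $p_n$, with slope $p_0^{\theta}(k_0/p_0-h_0)=-p_0^\theta h_0/(\theta_0+1)$. This gives \eqref{scalar}.

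(ii) We first keep $\sigma>0$ and find a radius of convergence that does not shrink with $\sigma$. Put
\[
W:=\theta\mathcal D\hat w,\qquad H:=\frac{k^\sharp}\theta-\frac{h^\sharp p}{\theta+1}-\eps aW,\qquad d:=a\,(hp-k),
\]
and denote their coefficients by $W_n,H_n,d_n$. These vanish for $n=0$. Applying $\theta\mathcal D$ to \eqref{laplace} yields
\[
(q_n-\psi(\theta))W_n(\theta)=\theta\big(H_n(\theta)-d_n\big).
\]
Hence $d_n=H_n(\theta_n)$ and, by \eqref{WH},
\begin{equation}\label{Wn}
W_n(\theta)=\frac{\theta_n}{q_n}\,\E[e^{-\theta S_n}]\Big(\frac{\theta_n}{\theta_n-\theta}-1\Big)\big(H_n(\theta)-d_n\big).
\end{equation}

Let $\mathcal M$ be the Banach algebra of transforms of signed measures on $[0,\infty)$, with norm $\|\hat\Gamma\|_{\mathcal M}:=\int e^{-\theta_0z/2}|\Gamma|(dz)$. The operation \eqref{plus} has norm at most $\theta_n/(\theta_n-\theta_0/2)\le2$. Also $\theta_n/q_n\le\theta_0/\beta$, by convexity of $\psi$. The coefficient $H_n$ involves only $p_j,a_j,W_j$ with $j<n$. By induction and \eqref{Wn}, $H_n$ and $W_n$ belong to $\mathcal M$, and
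\[
|d_n|\le\|H_n\|_{\mathcal M},\qquad\|W_n\|_{\mathcal M}\le\frac{6\theta_0}\beta\|H_n\|_{\mathcal M}.
\]

Fix $\rho_0<\bar y$ smaller than the radii of convergence of $h$ and $k$. For $\rho\le\rho_0$ let
\[
s_N:=\sum_{n=1}^N\big(|a_n|+\|W_n\|_{\mathcal M}\big)\rho^n,\qquad s_0:=0 .
\]
Below, $C$ denotes constants that depend only on $h,k,\rho_0,\beta,\eps$ and on positive upper and lower bounds for $\theta_0$. Suppose that $s_{N-1}\le1$. Since $p=p_0\exp\sum_{n\ge1}a_ny^n/n$, we have $\sum_{n=1}^{N-1}|p_n|\rho^n\le2p_0s_{N-1}$. It follows that
\[
\sum_{n\le N}\|H_n\|_{\mathcal M}\,\rho^n\le C(\rho+s_{N-1}^2).
\]
The constant term of $hp-k$ is $k_0/\theta_0$, so the definition of $d$ gives
\[
\frac{k_0}{\theta_0}\sum_{n\le N}|a_n|\rho^n\le\sum_{n\le N}|d_n|\rho^n+Cs_{N-1}(\rho+s_{N-1}).
\]
Altogether $s_N\le C_1(\rho+s_{N-1}^2)$, for a constant $C_1\ge1$ of the same kind. Take $\rho:=\min\{\rho_0,1/(4C_1^2)\}$. Induction gives $s_N\le2C_1\rho\le1$ for all $N$, and hence $|p_n|\le2p_0\rho^{-n}$. By Proposition \ref{prop:holo}(ii), the series represents $p$ on $[0,\rho)$.

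Now let $\sigma=0$. Apply this bound to the processes $X^j$ of Proposition \ref{prop:stable}, with $\sigma_j>0$, $h^j=h$ and $k^j=k$. Their roots $\theta_n^j$ converge to $\theta_n$. So a single $\rho$ works for all $j$, and their coefficients converge to those in \eqref{scalar}. Since $p^j\to p$, the claim follows by dominated convergence.
\end{proof}

\subsection{Linear Holding Costs and Exponential Demand}

We return to the example of CFS, now with $\eps>0$. Let $c(y)=cy$ and $F_D(y)=1-e^{-\gamma y}$, and suppose that $\lambda\alpha_s<\beta-\delta<\lambda(\alpha+\alpha_p)$. Then
\[
k\equiv c,\qquad h(y)=\lambda K\big(e^{-\gamma y}-e^{-\gamma\bar y}\big),\qquad e^{-\gamma\bar y}=\frac{\beta-\delta-\lambda\alpha_s}{\lambda K}.
\]
Put $\Delta:=1-e^{-\gamma\bar y}$. For $X$ as in Theorem \ref{thm:oneside}, we find $p(y)=p_0\exp(b_1y+b_2y^2+\cdots)$ near $0$, with
\[
p_0=\frac{(\theta_0+1)c}{\theta_0\lambda K\Delta},\qquad b_1=\frac{(\theta_0+1)\gamma}{(\theta_1+1)\Delta},\qquad b_2=\frac{1+2\theta_1-\theta_0-\theta_2}2\,b_1^2-\frac{(\theta_0+1)\gamma^2}{2(\theta_2+1)\Delta}.
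\]
For a geometric Brownian price, $\theta_n$ is the positive root of $\frac{\sigma^2}2\theta^2+(\frac{\sigma^2}2-\delta)\theta=\beta+n\eps$. For the jump-diffusion considered by CFS it is a root of a cubic.

Let $\sigma>0$, with jumps of either sign allowed. The function $h$ has no zeros in $\{|y|<\bar y\}$, and
\[
A(\rho)=\frac{\gamma\rho}{1-e^{-\gamma(\bar y-\rho)}} .
\]
By \eqref{good}, the series \eqref{series} converges on an interval $[0,\bar y-O(\eps))$ as $\eps\downarrow0$, provided the above parameter inequalities also hold at $\eps=0$. For slow deterioration, the summation \eqref{lindelof} is therefore needed at most near the largest inventory level $\bar y$.

\begin{remark}\label{rem:counter}
The hypothesis $\sigma>0$ cannot simply be dropped from Proposition \ref{prop:holo}(ii). Keep the data of this subsection and let $X_t=-t$. Since $h(\bar y)=0>h'(\bar y)$, there is $t_0>0$ such that $t\mapsto e^{-t}h(y_t)$ increases on $[0,t_0]$ for all $y$ near $\bar y$. Hence
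\[
\int_0^Te^{-\beta t}\big(e^{-t}h(y_t)-h(y)\big)dt\ge0
\]
for $T\le t_0$. For $T>t_0$ and $y<\bar y$, the integral is at least $\int_0^{t_0}e^{-(\beta+1)t}h(y_t)dt-h(y)/\beta$, which is positive for $y$ near $\bar y$. By \eqref{p} and \eqref{bounds}, $p=k/h$ on a left neighbourhood of $\bar y$. But $p(0)=(1+1/\beta)k_0/h_0$. So $p$ is not analytic on $[0,\bar y)$, and continuing its Taylor series does not recover it.
\end{remark}

\section{Conclusions and Future Research}\label{sec:concl}

The optimal policy in the model of CFS is governed by one deterministic function, the reservation price. For prices that can increase, an optimal policy exists exactly when the moment condition \eqref{moment} holds. For a log-price with a Brownian component and for analytic data, we have computed the reservation price at every deterioration rate. The single Wiener--Hopf constant of the case $\eps=0$ is replaced by the Wiener--Hopf factors at the rates $\beta+n\eps$.

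Some questions remain open. For pure jump prices with negative jumps, and for data that are not analytic, we have the backward equation \eqref{back} and the limit of Remark \ref{rem:limit}, but no exact series. The bound \eqref{good} is only sufficient, and we do not know the true radius of convergence. It would also be useful to find similar expansions for the two boundaries that appear when the firm may resell.

\section*{References}
\begingroup\small
\setlength{\parindent}{-1.5em}\setlength{\leftskip}{1.5em}\setlength{\parskip}{2pt}

\noindent\hspace*{-1.5em}Angenent, S.~B. (1990). Nonlinear analytic semiflows. \emph{Proceedings of the Royal Society of Edinburgh A}, 115, 91--107.

Baldursson, F.~M., \& Karatzas, I. (1997). Irreversible investment and industry equilibrium. \emph{Finance and Stochastics}, 1, 69--89.

Bank, P., \& El Karoui, N. (2004). A stochastic representation theorem with applications to optimization and obstacle problems. \emph{Annals of Probability}, 32, 1030--1067.

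Bank, P., \& F\"ollmer, H. (2003). American options, multi-armed bandits, and optimal consumption plans: a unifying view. In \emph{Paris--Princeton Lectures on Mathematical Finance 2002}. Springer.

Bayraktar, E., \& Xing, H. (2009). Analysis of the optimal exercise boundary of American options for jump diffusions. \emph{SIAM Journal on Mathematical Analysis}, 41, 825--860.

Berling, P., \& Mart\'inez-de-Alb\'eniz, V. (2011). Optimal inventory policies when purchase price and demand are stochastic. \emph{Operations Research}, 59, 109--124.

Bertoin, J. (1996). \emph{L\'evy Processes}. Cambridge University Press.

Boyarchenko, S. (2004). Irreversible decisions and record-setting news principles. \emph{American Economic Review}, 94, 557--568.

Chiarolla, M.~B., \& Ferrari, G. (2014). Identifying the free boundary of a stochastic, irreversible investment problem via the Bank--El Karoui representation theorem. \emph{SIAM Journal on Control and Optimization}, 52, 1048--1070.

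Chiarolla, M.~B., Ferrari, G., \& Stabile, G. (2015). Optimal dynamic procurement policies for a storable commodity with L\'evy prices and convex holding costs. \emph{European Journal of Operational Research}, 247, 847--858.

De Angelis, T., \& Lamberton, D. (2024). A probabilistic approach to continuous differentiability of optimal stopping boundaries. arXiv:2405.16636.

Earle, C.~J., \& Hamilton, R.~S. (1970). A fixed point theorem for holomorphic mappings. \emph{Proceedings of Symposia in Pure Mathematics}, 16, 61--65.

El Karoui, N. (1981). Les aspects probabilistes du contr\^ole stochastique. In \emph{Lecture Notes in Mathematics}, 876. Springer.

Evans, G.~W., Isaacson, E., \& MacDonald, J.~K.~L. (1950). Stefan-like problems. \emph{Quarterly of Applied Mathematics}, 8, 312--319.

Ferrari, G., \& Salminen, P. (2016). Irreversible investment under L\'evy uncertainty: an equation for the optimal boundary. \emph{Advances in Applied Probability}, 48, 298--314. Numbering as in arXiv:1411.2395.

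Friedman, A. (1976). Analyticity of the free boundary for the Stefan problem. \emph{Archive for Rational Mechanics and Analysis}, 61, 97--125.

Guo, X., Kaminsky, P., Tomecek, P., \& Yuen, M. (2011). Optimal spot market inventory strategies in the presence of cost and price risk. \emph{Mathematical Methods of Operations Research}, 73, 109--137.

Guo, X., \& Tomecek, P. (2008). Connections between singular control and optimal switching. \emph{SIAM Journal on Control and Optimization}, 47, 421--443.

Hardy, G.~H. (1949). \emph{Divergent Series}. Clarendon Press.

Kou, S.~G., \& Wang, H. (2003). First passage times of a jump diffusion process. \emph{Advances in Applied Probability}, 35, 504--531.

Peskir, G., \& Shiryaev, A. (2006). \emph{Optimal Stopping and Free-Boundary Problems}. Birkh\"auser.

Riedel, F., \& Su, X. (2011). On irreversible investment. \emph{Finance and Stochastics}, 15, 607--633.

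\endgroup
\end{document}
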